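# A Cube-Root Law for Optimal Partitioning in Neural Network Robustness Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming (LP) relaxation of a one-layer ReLU network has worst-case error $e_1+\dots+e_m$, where $e_1\ge\dots\ge e_m$ are the contributions of individual neurons. Anderson, Ma, Li, and Sojoudi remove the first $k=\lfloor\log_2p\rfloor$ terms by cutting the input set into at most $p$ parts along rows of the weight matrix. We determine, up to a constant factor, how much an arbitrary partition can remove. When each neuron's two preactivation bounds have comparable magnitudes, the answer for every $p\ge2$ is
$$\sum_{i\le k}e_i+k^{2/3}\Big(\sum_{k<i\le p}e_i^3\Big)^{1/3}.$$
In a wide network with equal contributions, removing $g$ terms therefore takes $\Theta(g^3/\log^2g)$ LPs over possibly overlapping polytopes, whereas row-based cuts need $2^g$. Removing a fraction $\epsilon$ of the error takes $\exp\Theta(\epsilon^{3/2}m)$ LPs instead of $2^{\epsilon m}$. An explicit branching rule with disjoint convex parts attains this exponent up to a factor $O(\log(2/\epsilon))$.

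## I. Introduction

A robustness certificate bounds the output of a neural network over a set of perturbed inputs. A standard way to compute one is to replace each ReLU by a triangle containing its graph and solve the resulting LP [3], [4]. When this bound is too loose, the input set is divided and one LP is solved for each part. This paper asks how much relaxation error a budget of $p$ such LPs is guaranteed to remove.

### A. Partition-Based Certification

Anderson, Ma, Li, and Sojoudi [1] bound the error of a one-layer network by a sum of scores, one per neuron. Each score depends only on the neuron's objective coefficient and preactivation bounds. Cutting along a neuron's row of the weight matrix deletes its score, so they cut along the rows with the largest scores. Each deleted score doubles the number of LPs.

Their optimality theorem compares row-based partitions with one another. The journal version [2] adds that minimizing the actual error over such partitions is NP-hard. Practical verifiers also branch on single neurons or input coordinates [5], [6]. Mao, Zhang, and Vechev [7] compare the numbers of parts that single-neuron and multi-neuron relaxations use to become exact. In integer programming, dense disjunctions are known to beat sparse ones exponentially on particular instances [8].

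We know of no earlier work that optimizes the guarantee of [1] over all partitions. We find that it can be improved by a partition computed from the same data that [1] uses, and we prove a matching limit.

### B. Contributions

1. We prove a lower bound on the error of every $p$-part partition, including those chosen with full knowledge of the network (Theorem 1).
2. We construct a partition whose error reduction matches this limit up to a constant factor, for every $p$ and every sequence of scores, when the preactivation bounds are balanced (Theorem 2).
3. We give an explicit recursive scheme that is nearly optimal for removing a fixed fraction of equal scores (Theorem 3).
4. We show that the scheme of [1] cannot be improved if cuts must be parallel to rows, or if only the scores are known (Propositions 1 and 2).

### C. Organization

Sections II and III fix notation and state the problem. Section IV relates the shape of a part to its error. Section V proves the matching bounds, Section VI treats recursive partitions, and Section VII concludes.

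## II. Notations

We write $[m]=\{1,\dots,m\}$ and $e(S)=\sum_{i\in S}e_i$. Logarithms have base two, and $\overline{\operatorname{conv}}$ denotes the closed convex hull.

We use two standard tail bounds [15]. *Bernstein's inequality* states that a sum $Z$ of independent centered variables, each at most $\beta$ in magnitude and with total variance at most $V$, satisfies
$$\Pr(Z\ge a)\le\exp\big(-a^2/(2V+2\beta a/3)\big).$$
The *bounded differences inequality* applies to a function $Z$ of independent variables that changes by at most $\delta_i$ when the $i$th variable changes. It gives $\Pr(Z\ge\mathbb EZ+a)\le\exp(-2a^2/\sum_i\delta_i^2)$.

## III. Problem Statement

### A. Network Description and Relaxation

An *instance* consists of a network $f(x)=\operatorname{ReLU}(\hat z)$ with $\hat z=Wx+b$, an objective vector $c$, and a nonempty bounded polytope $\mathcal X$. Its true value is $f^*(\mathcal X)=\max_{x\in\mathcal X}c^\top f(x)$.

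For $l<0<u$, the height of the triangle relaxation at $\zeta\in[l,u]$ is
$$\tau_{l,u}(\zeta)=\frac{u(\zeta-l)}{u-l}-\operatorname{ReLU}(\zeta)=\frac{u|l|}{u+|l|}\Big(1-\max\Big\{\frac\zeta u,\frac\zeta l\Big\}\Big).$$
Set $\tau_{l,u}=0$ if $lu=0$. The chord of a convex function cannot rise when its interval shrinks, so
$$\tau_{l',u'}\le\tau_{l,u}\ \text{ on }[l',u']\quad\text{whenever } l\le l'\le0\le u'\le u.\tag{1}$$

For nonempty $\mathcal Y\subseteq\mathcal X$, let $[l_i(\mathcal Y),u_i(\mathcal Y)]$ be the smallest closed interval containing $0$ and all values of $\hat z_i$ on $\mathcal Y$. The relaxed value is
$$\hat f^*(\mathcal Y)=\max\big\{c^\top z:\ x\in\overline{\operatorname{conv}}\,\mathcal Y,\ \ 0\le z_i-\operatorname{ReLU}(\hat z_i)\le\tau_{l_i(\mathcal Y),u_i(\mathcal Y)}(\hat z_i)\ \ \forall i\big\}.$$
This is an LP when $\mathcal Y$ is a polytope. The *error* of $\mathcal Y$ is $\hat f^*(\mathcal Y)-f^*(\mathcal X)$. The error of a partition is the largest error of its parts.

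**Remark 1.** As in [1, Def. 1], parts are disjoint but otherwise arbitrary. The hull appears because each part is handled by one convex program. If $p$ polytopes cover $\mathcal X$, assigning each point to the first one containing it gives a partition. By (1), its error is no larger than that obtained from the $p$ LPs over the polytopes. The constructions of Section V have this form, and their polytopes may overlap. Section VI uses parts that are both disjoint and convex.

### B. Worst-Case Error Reduction

Write $l_i=l_i(\mathcal X)$ and $u_i=u_i(\mathcal X)$. Neuron $i$ is *critical* if $c_i>0$ and $l_i<0<u_i$. Its *score* is
$$e_i=c_i\frac{u_i|l_i|}{u_i+|l_i|}.$$
Number the $m\ge1$ critical neurons so that $e_1\ge\dots\ge e_m$. Put $e_i=0$ for $i>m$ and $E=e([m])$. The quantity $E$ is the error bound of [1, Thm. 1].

The *profile* of the instance is $(c_i,l_i,u_i)_{i\in[m]}$. It is *$\kappa$-balanced* if $1/\kappa\le u_i/|l_i|\le\kappa$ for all $i\in[m]$.

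**Definition 1 (Optimal gain).** For a given profile, $G_p$ is the supremum of all $g$ such that every instance with that profile has a partition with at most $p$ parts and error at most $E-g$.

The partition in this definition may depend on the entire instance. For $p\ge2$, set
$$k=\lfloor\log p\rfloor,\qquad H_p=\sum_{i\le k}e_i,\qquad\Sigma_p=\sum_{k<i\le p}e_i^3,\qquad\Phi_p=H_p+k^{2/3}\Sigma_p^{1/3}.$$
The scheme of [1] has gain $H_p$. We will prove that, for an absolute constant $C$, every $\kappa$-balanced profile satisfies
$$\frac{\Phi_p}{C\kappa}\le G_p\le9\kappa\,\Phi_p.\tag{2}$$

## IV. Properties of Partitioned Relaxations

### A. Error of a Single Part

For $i\in[m]$, put $y_i=\hat z_i/u_i$ if $u_i\le|l_i|$, and $y_i=\hat z_i/l_i$ otherwise. For a $\kappa$-balanced profile,
$$y\in Q=\prod_{i=1}^m[-M_i,1],\qquad M_i=\max\Big\{\frac{u_i}{|l_i|},\frac{|l_i|}{u_i}\Big\}\in[1,\kappa].$$

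The *twin instance* of a profile has $\mathcal X=\prod_{i\le m}[l_i,u_i]$, preactivations $\hat z=(x,x)$, and objective $(c_1,\dots,c_m,-c_1,\dots,-c_m)$. It has the given profile, and its objective function is identically zero. We identify its input set with $Q$.

**Lemma 1 (Error of a part).** Let $[l_i',u_i']$ be the smallest closed interval containing $0$ and all values of $y_i$ on $\mathcal Y$. Then
$$\hat f^*(\mathcal Y)-f^*(\mathcal X)\le\max_{x\in\overline{\operatorname{conv}}\,\mathcal Y}\ \sum_{i=1}^me_i\Big(1+\frac1{M_i}\Big)\tau_{l_i',u_i'}(y_i),\tag{3}$$
with equality for the twin instance. The $i$th term lies between $0$ and $e_i(1-|y_i|/\kappa)$. If $[l_i',u_i']=[-M_i,1]$, it is at least $e_i(1-|y_i|)$.

*Proof.* Every feasible $(x,z)$ satisfies
$$c^\top z-f^*(\mathcal X)\le\sum_ic_i\big(z_i-\operatorname{ReLU}(\hat z_i)\big).$$
Noncritical neurons contribute at most zero, and a critical neuron contributes at most $c_i$ times its triangle height. The function $\tau$ is positively homogeneous in $(l,u,\zeta)$ and satisfies $\tau_{l,u}(\zeta)=\tau_{-u,-l}(-\zeta)$. Changing variables to $y$ gives (3).

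In the twin instance, equality is attained by placing the first copy of each neuron at the top of its triangle and the second at the bottom.

With the full interval, the $i$th term equals $e_i(1-\max\{y_i,-y_i/M_i\})$. The remaining claims follow from this expression and (1). ∎

A part can thus reduce the error in two ways. It can be *narrow* in many coordinates, which shrinks their triangles. It can also be *far* from $y=0$, where all the triangles are tallest.

**Lemma 2 (Narrow and far parts).** Let $S\subseteq[m]$, and let $a\in[-1,1]^m$ vanish on $S$. Suppose that, throughout $\mathcal Y$,
$$y_i\le\tfrac12\ \text{ for } i\in S,\qquad\sum_ia_ie_iy_i\ge g.$$
Then the error of $\mathcal Y$ is at most $E-e(S)/3-g/\kappa$.

*Proof.* Both conditions pass to the closed convex hull. For $i\in S$, inequality (1) bounds the $i$th term of (3) by
$$e_i\Big(1+\frac1{M_i}\Big)\tau_{-M_i,1/2}(0)=e_i\frac{M_i+1}{2M_i+1}\le\frac23e_i.$$
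The other terms are at most $e_i(1-|y_i|/\kappa)$, and $\sum_{i\notin S}e_i|y_i|\ge g$. ∎

### B. When Row-Based Partitioning Is Optimal

Call a part *row-aligned* if it is obtained from $\mathcal X$ by restricting each $\hat z_i$ to an interval. This includes the parts produced by adaptive row cuts at arbitrary thresholds.

**Proposition 1 (Row-aligned partitions).** The optimal gain over row-aligned partitions is exactly $H_p$.

*Proof.* Splitting on the signs of the first $\min\{k,m\}$ neurons, as in [1], deletes their terms from (3).

Conversely, a row-aligned part of the twin instance is a product of intervals. Some part contains at least $2^m/p$ vertices of $Q$. If $d$ of its intervals are proper subsets of $[-M_i,1]$, it contains at most $2^{m-d}$ vertices, so $d\le k$. This part contains a point whose other $m-d$ coordinates vanish. By Lemma 1, its error is at least $E-H_p$. ∎

The next result shows that some dependence on $\kappa$ in (2) is unavoidable.

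**Proposition 2 (Unbalanced bounds).** For any scores, any $p\ge2$, and any $\eta\in(0,1)$, some profile with those scores has $G_p\le H_p+\eta E$.

*Proof.* Choose $\delta>0$ with $(k+1)\delta<1-p2^{-k-1}$, an integer $N\ge p/\eta$, and $\rho\ge\max\{1/\delta,4/\eta\}$. Set $u_i=1$ and $l_i=-\rho^N$, and choose $c_i$ to give the required scores.

In the twin instance, let the $y_i$ be independent. Each equals $1$ with probability $1/2$ and equals $-\rho^j$ with probability $1/(2N)$ for each $j\in[N]$. Some part has probability at least $1/p$. Let $\nu$ be the conditional law on that part, and let $\bar y$ be its mean, which lies in the convex hull of the part.

Call $i$ *pinned* if $\nu(y_i=1)$ is zero or at least $1-\delta$. If $k+1$ coordinates were pinned, one sign pattern on them would have $\nu$-probability at least $1-(k+1)\delta$. But this probability is at most $p2^{-k-1}$. Hence at most $k$ coordinates are pinned.

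For an unpinned $i$, let $-\rho^j$ be the smallest value of $y_i$ under $\nu$. Then $u_i'=1$ and $l_i'\le-\rho^j$. Moreover,
$$\bar y_i\le1-\delta\rho\le0,\qquad|\bar y_i|\le\rho^j\frac p{2N}+\rho^{j-1}.$$
By (1),
$$\tau_{l_i',u_i'}(\bar y_i)\ge\tau_{-\rho^j,1}(\bar y_i)\ge1-\frac2\rho-\frac p{2N}\ge1-\eta.$$
Lemma 1 now gives error at least $(1-\eta)(E-H_p)$. ∎

## V. Optimal Partitioning

From now on, the profile is $\kappa$-balanced.

### A. A Motivating Partition

For $n$ a power of two, take the rows of an $n\times n$ Hadamard matrix together with their negatives. These $2n$ vectors $h\in\{\pm1\}^n$ are the *signed Hadamard rows*. By orthogonality,
$$\max_hh^\top v\ge\|v\|_2\quad\text{for all }v\in\mathbb R^n.\tag{4}$$

**Proposition 3 (Hadamard partition).** Let $t$ be a power of two with $n=t^3\le m$. Then $\mathcal X$ is covered by $2t^3+t^2$ explicit polytopes, each with error at most $E-te_n/(3\kappa)$.

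*Proof.* Divide $[n]$ into $t^2$ blocks of size $t$. For each block $S$, take the polytope on which $y_i\le1/2$ for all $i\in S$. For each signed Hadamard row $h$, take the polytope on which $\sum_{i\le n}h_iy_i\ge t/2$.

A point outside all polytopes of the first kind has a coordinate exceeding $1/2$ in every block. Thus $\sum_{i\le n}y_i^2>t^2/4$, and (4) places it in a polytope of the second kind. Lemma 2 bounds the error of both kinds, using $a_i=h_ie_n/e_i$ for the second. ∎

For equal scores, this already replaces $2^g$ parts by $O(g^3)$. We next show that narrow and far parts account for every possible gain, up to a constant factor.

### B. Lower Bound for Arbitrary Partitions

**Theorem 1 (Limit of partitioning).** Every partition of the twin instance into at most $p$ parts has error greater than $E-9\kappa\Phi_p$. In particular, $G_p\le9\kappa\Phi_p$.

*Proof.* Suppose otherwise, and let $P_j\subseteq Q$ be the closed convex hulls of the parts. We find a point of $Q$ in none of them. Put
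$$I=\{i\in[m]:i>k\},\qquad\theta=\Phi_p/k,\qquad g=4\kappa k\theta.$$
Then $e_i\le H_p/k\le\theta$ for $i\in I$, and $\Sigma_p\le k\theta^3$.

*Step 1: every part is narrow or far.* Let $D_j$ consist of those $i\in I$ for which the projection of $P_j$ onto coordinate $i$ is not all of $[-M_i,1]$. For $y\in P_j$, Lemma 1 gives
$$E-9\kappa\Phi_p\ge E-H_p-e(D_j)-\sum_{i\in I}e_i|y_i|.$$
Hence $e(D_j)+\sum_{i\in I}e_i|y_i|\ge2g$ on $P_j$.

Call $j$ narrow if $e(D_j)\ge g$. For each $i\in D_j$, choose an endpoint $v_{ji}\in\{-M_i,1\}$ that the projection misses. Let $\lambda_{ji}$ be the affine function equal to $1$ at $v_{ji}$ and $0$ at the other endpoint. Then $\lambda_{ji}(0)\ge1/(2\kappa)$.

Call $j$ far otherwise. In this case $\sum_{i\in I}e_i|y_i|\ge g$ on the compact convex set $P_j$. The minimax theorem provides $a^j\in[-1,1]^I$ with
$$\sum_{i\in I}a^j_ie_iy_i\ge g\quad\text{on }P_j.\tag{5}$$

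*Step 2: leave at most $p$ coordinates free.* We use a vertex argument in the manner of Beck and Fiala [9]. Impose one linear equation for each part:
$$\sum_{i\in D_j}e_i\lambda_{ji}(y_i)=\sum_{i\in D_j}e_i\lambda_{ji}(0)\quad(j\text{ narrow}),\qquad\sum_{i\in I}a^j_ie_iy_i=0\quad(j\text{ far}).\tag{6}$$
The solutions in $Q$ form a polytope containing $0$. Let $y^0$ be one of its vertices. Since there are at most $p$ equations, all but at most $p$ coordinates of $y^0$ are endpoints of their intervals.

*Step 3: round at random.* Start from $y^0$. Independently for each $i\in I$, with probability $e_i/\theta$, replace $y^0_i$ by a random endpoint of $[-M_i,1]$ having mean $y_i^0$. The resulting point $y\in Q$ has mean $y^0$.

If $j$ is narrow and $i\in D_j$, then $y_i=v_{ji}$ with probability at least $e_i\lambda_{ji}(y_i^0)/\theta$. Any one of these independent events excludes $y$ from $P_j$. By (6),
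$$\Pr(y\in P_j)\le\exp\Big(-\frac{e(D_j)}{2\kappa\theta}\Big)\le\exp(-2k).$$

If $j$ is far, the left side of (5) has mean zero by (6). Its centered summands have magnitude at most $2\kappa\theta$. A coordinate that starts at an endpoint does not move, and every other $i\in I$ has $\operatorname{Var}(y_i)\le\kappa^2e_i/\theta$. The total variance is therefore at most
$$\frac{\kappa^2}\theta\sum_{k<i\le k+p}e_i^3\le\frac{2\kappa^2\Sigma_p}\theta\le2\kappa^2k\theta^2,$$
where we used the ordering of the scores and $p\le2(p-k)$. Bernstein's inequality and (5) give $\Pr(y\in P_j)\le\exp(-12k/7)$.

Since $p<4^k<\exp(12k/7)$, some outcome $y$ lies in no $P_j$. This is a contradiction. ∎

### C. Optimal Partitioning Scheme

To match Theorem 1, we need a replacement for (4) that gains a factor $\sqrt{\log p}$ even when the dimension is proportional to $p$. We obtain it for a prescribed family of vectors by compressing them to a low dimension and correcting the compression error separately.

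The low-dimensional step is a version of a known result on random polytopes [10], [11]. We include a proof, based on a grouping argument of Montgomery-Smith [12]. For an integer $s\ge1$, write
$$\|v\|_*=\max\{\|v\|_\infty,\ \|v\|_2/\sqrt s\}.$$

**Lemma 3 (Sign vectors in low dimension).** For every $r\ge1$, there is $\mathcal C\subseteq\{\pm1\}^r$ with $|\mathcal C|\le11^{s+1}(r+1)^2$ such that $3\operatorname{conv}\mathcal C$ contains the unit ball of $\|\cdot\|_*$.

*Proof.* Fix $\xi\in\mathbb R^r$, and let $v$ attain $\mu(\xi)=\max_{\|v\|_*\le1}v^\top\xi$. Group the coordinates consecutively, closing a group $J$ as soon as $\|v_J\|_2^2\ge1$. There are at most $s+1$ groups, each with $\|v_J\|_2^2\le2$. Hence $\mu(\xi)\le\sqrt2\sum_J\|\xi_J\|_2$.

For uniform $\sigma\in\{\pm1\}^r$, the symmetric variable $Z=\sigma_J^\top\xi_J$ satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives
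$$\Pr(Z\ge\|\xi_J\|_2/2)\ge\tfrac12\cdot(\tfrac34)^2\cdot\tfrac13>\tfrac1{11}.$$
By independence of the groups, the set $\{\sigma:\sigma^\top\xi\ge\mu(\xi)/3\}$ has probability at least $11^{-s-1}$.

Halfspaces in $\mathbb R^r$ have VC dimension $r+1$. By Sauer's lemma, at most $(2^r+1)^{r+1}\le2^{(r+1)^2}$ such sets arise as $\xi$ varies. A union bound shows that $11^{s+1}(r+1)^2$ independent samples meet all of them with positive probability. For such a sample $\mathcal C$, we have $\max_{\sigma\in\mathcal C}\sigma^\top\xi\ge\mu(\xi)/3$ for every $\xi$, which is the claimed inclusion. ∎

The next proof uses CountSketch matrices [13]. Entrywise approximation of the identity by a low-rank matrix is also used in deterministic sketching [14].

**Lemma 4 (Few far directions).** Let $p$ exceed a sufficiently large absolute constant, and let $s=\lfloor k/100\rfloor$ and $1\le n\le p/4$. Suppose that $\mathcal V\subset\mathbb R^n$ has at most $\exp(p^{3/4})$ elements, each satisfying $\|v\|_*\le1$ and $\|v\|_1\le p^{2/5}$. Then there is $\mathcal A\subset[-1,1]^n$ with $|\mathcal A|\le3p/4$ and $\mathcal V\subseteq16\operatorname{conv}\mathcal A$.

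*Proof.* Put $r=s^4$ and $d=\lceil p^{9/10}\rceil$. Let $R,R_1,\dots,R_d$ be independent $r\times n$ matrices whose columns are independent, uniformly random signed standard basis vectors. Define
$$F=I_n-\frac1d\sum_{j=1}^dR_j^\top R_j.$$
The diagonal of $F$ is zero. Each other entry is an average of $d$ independent centered variables in $[-1,1]$. By bounded differences, with probability at least $1-2n^2\exp(-p^{1/10}/2)$,
$$|F_{ii'}|\le p^{-2/5}\quad\text{for all }i,i'.\tag{7}$$

We next bound $\mathbb E\|Rv\|_*$ for $v\in\mathcal V$. First, $\mathbb E\|Rv\|_2^2=\|v\|_2^2\le s$. Write $v=v'+v''$, where $v'$ keeps the entries of magnitude greater than $s^{-1/2}$. There are at most $s^2$ such entries. The norm $\|Rv'\|_\infty$ is at most one plus the number of pairs of them sent to the same row, so
$$\mathbb E\|Rv'\|_\infty\le1+s^4/(2r)=3/2.$$
For the remaining entries, $\|v''\|_4^4\le\|v''\|_\infty^2\|v''\|_2^2\le1$. Expanding fourth moments gives
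$$\mathbb E\|Rv''\|_\infty^4\le\mathbb E\|Rv''\|_4^4\le\|v''\|_4^4+3\|v''\|_2^4/r\le4.$$
Consequently, $\mathbb E\|Rv\|_*\le1+3/2+\sqrt2<4$.

Changing column $i$ of one $R_j$ changes $d^{-1}\sum_j\|R_jv\|_*$ by at most $2|v_i|/d$. The squares of these differences sum to at most $4s/d$. Thus, with probability at least $1-\exp(p^{3/4}-d/(2s))$,
$$\frac1d\sum_{j=1}^d\|R_jv\|_*\le5\quad\text{for all }v\in\mathcal V.\tag{8}$$
For large $p$, we can fix matrices satisfying both (7) and (8).

Take $\mathcal C$ from Lemma 3. Since $11^s\le p^{0.035}$, we have $|\mathcal C|\le p^{0.04}$ for large $p$. With $F_i$ denoting the $i$th column of $F$, set
$$\mathcal A=\{R_j^\top\sigma:j\in[d],\ \sigma\in\mathcal C\}\cup\{\pm p^{2/5}F_i:i\in[n]\}.$$
These vectors lie in $[-1,1]^n$, and there are at most $d|\mathcal C|+2n\le3p/4$ of them. Their convex hull $\mathcal K$ contains $0$. For $v\in\mathcal V$, write
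$$v=\frac1d\sum_{j=1}^dR_j^\top(R_jv)+Fv.$$
Lemma 3 gives $R_j^\top(R_jv)\in3\|R_jv\|_*\mathcal K$, so the average lies in $15\mathcal K$ by (8). The last term lies in $\mathcal K$ because $\|v\|_1\le p^{2/5}$. ∎

**Theorem 2 (Optimal partition).** There is an absolute constant $C$ with the following property. For every $\kappa$-balanced profile and every $p\ge2$, there are at most $p$ polytopes covering $Q$ such that, in every instance with that profile, their nonempty preimages in $\mathcal X$ have error at most $E-\Phi_p/(C\kappa)$.

*Proof.* Put $t=(\Sigma_p/k)^{1/3}$, so that $\Phi_p=H_p+kt$. If $H_p\ge kt$, or if $p$ is bounded by an absolute constant, then $\Phi_p=O(H_p)$ and the row-based scheme suffices. We may therefore assume that $p$ is large and $H_p<kt$. Then $\Phi_p<2kt$, and $w_i=e_i/t\le1$ for $i>k$.

*Step 1: select the neurons.* Let
$$I=\{i:k<i\le k+\lfloor p/4\rfloor,\ w_i\ge p^{-1/3}\}.$$
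The nonincreasing terms $w_i^3$ with $k<i\le p$ sum to $k$. Since $\lfloor p/4\rfloor\ge(p-k)/4$, the first $\lfloor p/4\rfloor$ of them sum to at least $k/4$. Discarding those below $1/p$ loses at most $1/4$. Hence $\sum_{i\in I}w_i^3\ge k/5$.

Put $s=\lfloor k/100\rfloor$, and call $T\subseteq I$ *light* if $\sum_{i\in T}w_i^2\le s$. A light set satisfies
$$|T|\le sp^{2/3},\qquad w(T)\le sp^{1/3}\le p^{2/5}.$$
In particular, there are at most $p^{sp^{2/3}}\le\exp(p^{3/4})$ light sets. For $y\in Q$, define $T(y)=\{i\in I:y_i>1/2\}$.

*Step 2: narrow parts cover the points where $T(y)$ is light.* Draw $S\subseteq I$ by including each $i$ independently with probability $w_i^2/2$. For light $T$, the inequality $1-\alpha/2\ge2^{-\alpha}$ on $[0,1]$ gives $\Pr(S\cap T=\emptyset)\ge2^{-s}$.

The variable $w(S\setminus T)$ is independent of this event. Its mean is at least $(k/5-s)/2\ge k/11$, and its variance is at most its mean. For large $p$, Chebyshev's inequality yields
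$$\Pr\big(S\cap T=\emptyset\text{ and }w(S)\ge k/22\big)\ge2^{-s-1}\ge p^{-0.01}/2.$$

Take $\lfloor p/4\rfloor$ independent samples. The probability that some light $T$ has no successful sample is at most $\exp(p^{3/4}-p^{0.99}/10)<1$. Fix samples that succeed for every light $T$, and retain those with $w(S)\ge k/22$.

For each retained $S$, take the polytope $\{y\in Q:y_i\le1/2\text{ for }i\in S\}$. These polytopes cover all points with light $T(y)$. By Lemma 2, each has error at most $E-kt/66$.

*Step 3: far parts cover the rest.* For light $T$, let $v^T\in\mathbb R^I$ agree with $w$ on $T$ and vanish elsewhere. Step 1 shows that Lemma 4 applies to these vectors. Let $\mathcal A$ be the resulting set.

If $T(y)$ is not light, a maximal light subset $T\subseteq T(y)$ has $\sum_{i\in T}w_i^2>s-1$. Therefore
$$\sum_{i\in I}v^T_ie_iy_i=t\sum_{i\in T}w_i^2y_i\ge t(s-1)/2.$$
Since $v^T\in16\operatorname{conv}\mathcal A$, some $a\in\mathcal A$ satisfies
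$$\sum_{i\in I}a_ie_iy_i\ge t(s-1)/32.$$
Take the polytope defined by this inequality for each $a\in\mathcal A$. By Lemma 2, each has error at most $E-t(s-1)/(32\kappa)$.

We have used at most $p/4+3p/4=p$ polytopes. Each has gain at least an absolute constant times $kt/\kappa$, and $kt>\Phi_p/2$. ∎

Theorems 1 and 2 prove (2). Thus, for fixed $\kappa$, knowing $W$ and $\mathcal X$ improves the worst-case gain by at most a constant factor over knowing only the profile.

**Corollary 1 (Cube-root law).** Fix $\kappa$, and suppose that $e_1=\dots=e_m=1$. Then
$$G_p=\Theta\Big(\min\Big\{m,\ \big(\min\{m,p\}\log^2p\big)^{1/3}\Big\}\Big).$$
The least number of parts needed for a given gain is as follows.

| Gain | Range | Row-aligned parts | Arbitrary parts |
|---|---|---|---|
| $g$ | integer $g\ge2$, $\ m\ge g^3$ | $2^g$ | $\Theta(g^3/\log^2g)$ |
| $\epsilon m$ | $0<\epsilon\le1$, $\ \epsilon^{3/2}m\ge\log(2m)$ | $2^{\lceil\epsilon m\rceil}$ | $\exp\Theta(\epsilon^{3/2}m)$ |

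*Proof.* Put $n=\min\{m,p\}$, so that $\Phi_p=\min\{k,m\}+k^{2/3}\max\{n-k,0\}^{1/3}$. If $m\le2k$, then $n=m$, and both $\Phi_p$ and the claimed expression are $\Theta(m)$. Otherwise $n\ge2k$, and both are $\Theta((nk^2)^{1/3})$. The formula follows from (2).

Solving for $p$ gives the last column. When $g$ is bounded or $\epsilon$ is bounded away from zero, the row-based scheme supplies the upper bound. The third column is Proposition 1. ∎

**Remark 2.** The guarantee of Theorem 2 extends to a $K$-layer network $x^{[j+1]}=\operatorname{ReLU}(W^{[j]}x^{[j]}+b^{[j]})$. Define $\omega^{[K]}=|c|$ and $\omega^{[j]}=|W^{[j]}|^\top\omega^{[j+1]}$, with entrywise absolute values. Since ReLU is $1$-Lipschitz, induction over the layers bounds $c^\top z-c^\top f(x)$ at any LP-feasible point by the $\omega$-weighted sum of all triangle heights. The construction then applies with $\omega$ in place of $c$ in the scores, with its constraints imposed on the preactivation variables of the LP.

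## VI. Recursive Partitioning

Branch-and-bound divides a set by one hyperplane at a time, so its parts are disjoint and convex. The exponent $3/2$ survives this restriction.

**Theorem 3 (Hadamard branching).** Let $t$ be a power of two with $8\le t\le m^{1/5}$. There is an explicit binary tree of hyperplane cuts with at most $(4t^3)^{8m/t^3}$ nonempty leaves and error at most
$$E-\frac{m\,e_m}{12\kappa t^2}.$$

*Proof.* Put $n=t^3$ and $q=\lfloor m/n\rfloor$. Then $q\ge t^2$ and $q\ge m/(2n)$. Choose $q$ disjoint blocks of $n$ critical neurons, and process them in order. On a block $B$, branch as follows.

1. Test $h^\top y_B\ge t$ for the signed Hadamard rows in turn. At the first success, leave the block and earn one credit.
2. If all these tests fail, test $y_i\le1/2$ for every $i\in B$. Then leave the block and earn $t^2$ credits.

A branch stops once it has at least $q$ credits. This happens before the blocks run out.

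Case 1 has $2n$ outcomes. With $a_i=h_ie_m/e_i$ on $B$, each contributes $te_m/\kappa$ to the gain in Lemma 2.

In case 2, inequality (4) gives $\|y_B\|_2<t$, so fewer than $4t^2$ coordinates exceed $1/2$. There are therefore at most $(2n)^{4t^2}$ nonempty outcomes. Each imposes $y_i\le1/2$ on at least $n-4t^2\ge n/2$ coordinates, and so contributes at least $t^3e_m/6$.

Every credit is thus worth at least $te_m/(6\kappa)$. The blocks are disjoint, so these contributions add in Lemma 2. Every leaf has gain at least $qte_m/(6\kappa)\ge me_m/(12\kappa t^2)$.

To count the leaves, give weight $(4n)^{-4j}$ to an outcome that earns $j$ credits. The weights of the nonempty outcomes of one block sum to at most
$$2n(4n)^{-4}+2^{-4t^2}\le1.$$
By induction over the blocks, the products of the weights along all root-to-leaf paths sum to at most one. A leaf has fewer than $q+t^2\le2q$ credits, so there are at most $(4n)^{8q}$ leaves. ∎

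**Corollary 2 (Near-optimal branching).** Fix $\kappa$, let all scores equal one, and let $m^{-2/5}\le\epsilon\le1$. Recursive hyperplane cuts attain gain $\epsilon m$ with $\exp O(\epsilon^{3/2}m\log(2/\epsilon))$ parts. Every partition of the twin instance with this gain has $\exp\Omega(\epsilon^{3/2}m)$ parts.

*Proof.* If $\epsilon>1/(768\kappa)$, split every critical neuron. Otherwise, apply Theorem 3 with the largest power of two $t$ satisfying $12\kappa t^2\le1/\epsilon$. This choice has $8\le t\le m^{1/5}$.

For the converse, Theorem 1 and the estimate of $\Phi_p$ in Corollary 1 give $(\epsilon m)^3=O(m\log^2p)$. ∎

## VII. Conclusions

For balanced preactivation bounds, we determined the largest guaranteed error reduction from $p$ LP relaxations up to a constant factor. It is the reduction obtained in [1] plus a term proportional to the $\ell_3$ norm of the next scores, up to index $p$. Attaining the additional term requires cuts that involve several neurons.

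These results concern the worst-case guarantee and do not assert a better LP value on every network. The constant in Theorem 2 is large, and we make no claim about practical running times. For parts that must be both disjoint and convex, two gaps remain in the case of unit scores: the logarithmic factor in Corollary 2, and the number of parts needed for gains below $m^{3/5}$.
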